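# Linear Feedback Is Optimal up to Order $n^2$ for Incrementally Quadratic Funnels of L-Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost in constrained funnel synthesis by using a linear time-varying gain in place of an arbitrary nonlinear controller. The system has $n$ states, bounded inputs and disturbances, and separate state and input constraints that are symmetric about a fixed nominal trajectory. Its linearization remainder is treated as an uncertainty of order $m$, where $m=1$ is the Lipschitz case and $m=2$ the L-smooth case.

Suppose that some causal controller maintains a funnel of any shape under the incremental quadratic constraint (δQC) description of an L-smooth remainder. We prove that a memoryless gain also does so, once the entry set and the disturbance bound are multiplied by $1/(384n^2)$. The factor is independent of the horizon and the system matrices, and its order is sharp. For $m>2$ the sharp order is $n^{-m/(m-1)}$, with or without the δQC description. For $m<2$ no factor depending only on $n$ exists. At $m=2$, dropping the δQC description causes an extra loss that is unbounded, but at most logarithmic in an open-loop gain. When the constraints bound the state, a convex program on a sufficiently fine grid attains the guaranteed scale, using feedback with memory and satisfying the constraints in continuous time.

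## I. Introduction

A funnel is a time-varying set around a nominal trajectory in which a feedback controller keeps the system safe despite disturbances and nonlinearities. Synthesis methods become tractable by restricting both the controller and the shape of the set. Kim, Luo, and Açıkmeşe [1] use a linear time-varying (LTV) gain and an ellipsoid, related by a differential linear matrix inequality. They describe an L-smooth remainder by a δQC whose sector narrows as the funnel shrinks. In their experiments, this gives larger funnels than a Lipschitz description.

Such conditions are only sufficient. When they return a small funnel, the designer cannot tell whether a nonlinear controller and another shape would have done far better.

This paper bounds that gap. The difficulty is that the uncertainty depends on the closed loop. A nonlinear controller can act only at moments when the remainder it excites is harmless, whereas a gain acts on all states of the funnel together. Moreover, larger deviations produce larger remainders, so a small local loss could compound over the horizon. We show that L-smoothness is the threshold at which these effects can be bounded in terms of the state dimension alone.

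### A. Related work

Funnels have been computed by sum-of-squares programming [2] and by matrix inequalities [1], [3]. Leeman *et al.* [4] combine affine feedback with a quadratic remainder bound. These works do not compare their results with the best nonlinear controller.

For additive uncertainty, affine policies are optimal in a class of scalar multistage problems [5], and approximation bounds are known for two-stage problems [6]. Nonlinear control can improve peak-to-peak performance [7]. Under multiplicative uncertainty it can succeed where linear control fails [8], [9]. We know of no earlier horizon-independent comparison for superlinear remainders that depend on the state and input.

Several tools below have antecedents.

- Weighted $H_\infty$ problems are used to bound constrained min-max control in [10].
- Lemma 4 is a time-varying form of the Hankel bounds on the peak gain in [11], [12].
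- Gaussian randomization of a dual solution is familiar from [13], and the price adjustment argument comes from equilibrium theory [14].
- The program in Section IV adapts the parameterizations of [4], [15].
- The controller in Section V-A is a causal version of Uchiyama's construction [16], in the martingale setting of Janson [17].

### B. Statement of contributions

All results concern the model of Section II under Assumption 1.

**1)** We determine the order of the scale that an LTV gain can always retain when an arbitrary controller achieves scale one (Theorems 6, 8, and 9). The scale multiplies both the entry set and the disturbance bound. In the table, $n\ge2$ and the constants depend only on $m$.

| Funnel of the arbitrary controller | $1\le m<2$ | $m=2$ | $m>2$ |
|---|---|---|---|
| invariant under the δQC description | $0$ | $\asymp n^{-2}$ | $\asymp n^{-m/(m-1)}$ |
| invariant under the exact remainder bound | $0$ | $0$ | $\asymp n^{-m/(m-1)}$ |

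For the exact bound with $m=2$, we also prove a guarantee of order $1/(n^2\log(2+\Gamma))$, where $\Gamma$ is an open-loop gain.

**2)** For bounded states and a sufficiently fine grid, a finite convex program attains the guaranteed scale with continuous-time constraint satisfaction (Corollary 7). It needs no line search.

**3)** Ellipsoidal funnels admit no horizon-independent guarantee, even for $n=m=2$ (Proposition 10).

### C. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. For functions indexed by channels, $\langle f\rangle=\sum_i\int_0^Tf_i(t)\,dt$. The mean over an interval $I$ is $\operatorname{avg}_I$. Piecewise continuous functions are right-continuous, with left limits and finitely many jumps.

## II. Nonlinear Systems, Funnels, and Certificates

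### A. Nonlinear systems

Let $\eta\in\mathbb R^n$ and $\xi$ be the state and input deviations from a nominal trajectory. On $[0,T]$ they satisfy

$$
\dot\eta=A(t)\eta+B(t)\xi+\sum_{i=1}^{n_c}E_i(t)p_i,\qquad q_i=C_i(t)\eta+D_i(t)\xi. \tag{1}
$$

The channels in a set $\mathcal W$ carry disturbances and have $C_i=0$, $D_i=0$. At *scale* $\kappa>0$, the uncertainty is

$$
\eta(0)\in\kappa S,\qquad |p_i|\le\kappa\ \ (i\in\mathcal W),\qquad |p_i|\le|q_i|^m\ \ (i\notin\mathcal W). \tag{2}
$$

The constraints are $|q_i(t)|\le1$ for all $i$.

Smoothness constants and disturbance bounds are absorbed into $E_i$. For a nonlinear channel, $|q_i|\le1$ is the region where the remainder bound is valid. A state or input constraint is a channel with $E_i=0$, normalized by the margin of the nominal trajectory.

**Assumption 1.** The matrices in (1) are piecewise continuous, $C_i^\top D_i=0$ for all $i$, and $\sum_iD_i^\top D_i$ is uniformly positive definite. The set $S=-S$ is nonempty and compact.

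The identity $C_i^\top D_i=0$ holds for the selector matrices and the separate state and input constraints of [1]. The definiteness condition says that the constraints bound the input.

### B. Funnels of arbitrary shape

Write $p_i=\theta_i(t)\varphi_i(t,|q_i|)$, where $\theta_i$ is measurable, $|\theta_i|\le1$, and $\varphi_i=\kappa$ for $i\in\mathcal W$. A *controller* assigns a solution $(\eta,\xi)$ of (1) to each $\eta(0)\in\kappa S$ and each $\theta$, in such a way that $\eta(t)$ depends only on $\eta(0)$ and $\theta|_{[0,t]}$. This covers every well-posed causal feedback. The pairs $(\eta(t),\xi(t))$ that occur form its funnel.

**Definition 2.** A controller has an *exact funnel* of scale $\kappa$ if it keeps $|q_i|\le1$ almost everywhere when $\varphi_i(t,r)=r^m$ for $i\notin\mathcal W$.

It has a *δQC funnel* of scale $\kappa$ if there are piecewise continuous functions $s_i\le1$, with $\inf s_i>0$, such that it keeps $|q_i|^2\le s_i$ almost everywhere when $\varphi_i(t,r)=s_i(t)^{(m-1)/2}r$ for $i\notin\mathcal W$.

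For $m=2$, the second description reads $|p_i|^2\le s_i|q_i|^2$ and $|q_i|^2\le s_i$. This is the L-smooth δQC of [1]. As in [1], the controller must handle the whole class of remainders.

A *gain* is a feedback $\xi=K(t)\eta$ with $K$ piecewise continuous. For a gain, a δQC funnel implies an exact funnel. Indeed, the solution with $p_i=\theta_i\min\{|q_i|^m,s_i^{(m-1)/2}|q_i|\}$ satisfies $|q_i|^2\le s_i$. It is therefore also the unique solution with $p_i=\theta_i|q_i|^m$.

### C. An invariance certificate

For a gain $K$, let $\Phi$ be the transition matrix of $A+BK$, and let $C_i^K=C_i+D_iK$. Given piecewise continuous $s_i:[0,T]\to[0,1]$, define

$$
\begin{aligned}
r_i(t)&=\kappa\max_{x\in S}|C_i^K(t)\Phi(t,0)x|+\sum_j\int_0^t|C_i^K(t)\Phi(t,\tau)E_j(\tau)|\,s_j(\tau)^{m/2}d\tau,\\
g_i(t)&=\kappa^{2/m}\mathbf 1_{i\in\mathcal W}+r_i(t)^2-s_i(t).
\end{aligned}\tag{3}
$$

We call $(K,s)$ a *certificate* of scale $\kappa$ if $\sup_{i,t}g_i(t)<0$.

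**Lemma 3.** A gain with a certificate of scale $\kappa$ has both a δQC funnel and an exact funnel of that scale.

*Proof.* Under the δQC description, $|p_j|\le s_j^{m/2}$ for every $j$ as long as all the bounds $|q_i|^2\le s_i$ hold. Suppose they hold before time $t^*$. Variation of constants gives $|q_i(t)|\le r_i(t)+O(t-t^*)$ for $t\ge t^*$ near $t^*$. The strict margin extends the bounds past $t^*$, so they hold on $[0,T]$. ∎

## III. A Converse Theorem for Linear Feedback

### A. Two inequalities

The first lemma converts an energy bound into a bound on kernels of the kind appearing in (3).

**Lemma 4.** Let $c(t)$ and $b(\tau)$ be bounded measurable matrices with $n$ columns and $n$ rows, respectively. Suppose that the operator with kernel $c(t)b(\tau)\mathbf 1_{\tau<t}$ has norm at most one on $L_2[0,T]$. Then the operator with kernel $|c(t)b(\tau)|_F\mathbf 1_{\tau<t}$ has norm at most $2n$.

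*Proof.* It suffices to test against positive continuous functions $f_1,f_2$ of unit $L_2$ norm. Put $F_k(t)=\int_0^tf_k^2$, and substitute

$$
x=F_1(\tau),\qquad y=F_2(t),\qquad \tilde b(x)=b(\tau)/f_1(\tau),\qquad \tilde c(y)=c(t)/f_2(t).
$$

Then

$$
\iint_{\tau<t}|c(t)b(\tau)|_Ff_1(\tau)f_2(t)\,d\tau\,dt=\iint_{\tau<t}|\tilde c(y)\tilde b(x)|_F\,dx\,dy .
$$

For $\ell\in(0,2)$, define $t_\ell$ by $F_1(t_\ell)+F_2(t_\ell)=\ell$. On the line $x+y=\ell$, the condition $\tau<t$ forces $\tau<t_\ell<t$.

Let $W=\int_0^{t_\ell}bb^\top$ and $O=\int_{t_\ell}^Tc^\top c$. The norm hypothesis, applied to inputs before $t_\ell$ and outputs after it, gives $W^{1/2}OW^{1/2}\preceq I$. For almost every $\tau<t_\ell$, the range of $b(\tau)$ lies in that of $W$. Hence

$$
|\tilde c\tilde b|_F\le|\tilde cW^{1/2}|_F\,|(W^\dagger)^{1/2}\tilde b|_F .
$$

By Cauchy–Schwarz, the integral in $x$ along the line is at most $(\operatorname{tr}(OW)\operatorname{rank}W)^{1/2}\le n$. Integrating over $\ell$ gives $2n$. ∎

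The second lemma limits what a controller gains by acting when the remainder is harmless. Its quadratic right-hand side is the source of the threshold $m=2$.

**Lemma 5.** Let $v,e$ be jointly Gaussian centered vectors with $\|e\|>0$. Then

$$
\mathbb E|e|\ge\tfrac12\|e\|,\qquad \mathbb E(|v|-|e|)_+\le\|v\|^2/\|e\| .
$$

*Proof.* The first bound follows from $\mathbb E|e|^4\le3\|e\|^4$ and Hölder's inequality.

For the second, fix $t>0$ and let $w=\exp(-|e|^2/2t^2)$. If $\sigma_k^2$ are the covariance eigenvalues of $e$, then

$$
\mathbb Ew=\prod_k(1+\sigma_k^2/t^2)^{-1/2}\le t/\|e\| .
$$

Under the probability density $w/\mathbb Ew$, the vector $v$ is centered Gaussian with a smaller covariance matrix. Its ordered covariance eigenvalues are smaller, so $|v|$ is stochastically smaller. Therefore

$$
\mathbb P(|e|\le t<|v|)\le\exp(\tfrac12)\,\frac{t}{\|e\|}\,\mathbb P(|v|>t).
$$

Integrate over $t$ and use $\exp(1/2)<2$. ∎

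### B. The main theorem

Let $\Phi_A$ be the transition matrix of $A$, and define the open-loop gain

$$
\Gamma=\sum_j\int_0^T\sup_{i,\ t\ge\tau}|C_i(t)\Phi_A(t,\tau)E_j(\tau)|\,d\tau .
$$

**Theorem 6.** Let Assumption 1 hold. Suppose that some controller has one of the following at scale one, and define $\Lambda$ accordingly:

- (a) a δQC funnel, with $m\ge2$ and $\Lambda=2$;
- (b) an exact funnel, with $m>2$ and $\Lambda=2+1/(m-2)$;
- (c) an exact funnel, with $m=2$ and $\Lambda=2+\log(1+\Gamma)$.

Then a piecewise constant gain has a certificate of scale

$$
\kappa_*=(12\Lambda)^{-m/2}(4n)^{-m/(m-1)} .
$$

In case (a) with $m=2$, this is $1/(384n^2)$.

*Proof.* We put prices on the inequalities $g_i<0$ and obtain a gain from a Riccati equation weighted by these prices. The given controller will show that the priced sum of the $g_i$ is negative. At a fixed point of a price adjustment, this sum controls every inequality.

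In case (a), first replace $(C_i,D_i,E_i)$ by $(s_i^{-1/2}C_i,s_i^{-1/2}D_i,s_i^{m/2}E_i)$ for $i\notin\mathcal W$, and compute $\Gamma$ from the new data. A certificate with functions $\hat s_i$ for the new data gives one with functions $s_i\hat s_i$ for the original data. In every case, then, the given controller keeps $|q_i|\le1$ against $p_i=\theta_i\varphi(|q_i|)$ for $i\notin\mathcal W$. Here $\varphi(r)=r$ in case (a), and $\varphi(r)=r^m$ otherwise.

John's theorem, applied in the span of $S$, gives $Q_0\succeq0$ with

$$
S\subseteq Q_0^{1/2}\mathbb B\subseteq\sqrt n\operatorname{conv}S .
$$

Put $\rho=(4n)^{-2/(m-1)}$, $\varsigma=(4n\Lambda)^{-2}$, and $\kappa=\kappa_*=(\rho/(12\Lambda))^{m/2}$.

**Step 1: A fixed point.** Fix $0<\epsilon\le\min\{1,1/(n_cT)\}$ and a grid with cells $I_k$ whose nodes include the jumps of the data. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to one up to a level $\bar P$, and zero beyond $\bar P+1$. The level is chosen in Step 2.

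Let $\mu=(\mu_{ik})$ be a probability vector, and let $Z(t)\succeq0$ be continuous. On $I_k$ define

$$
\nu_i=\epsilon+\mu_{ik}/|I_k|,\qquad y_i=\operatorname{tr}(E_i^\top ZE_i)/\nu_i^2 .
$$

Thus $1\le\langle\nu\rangle\le2$. If $m=2$, set $z_i=(1-y_i)_+$. If $m>2$, let $z_i\in(0,1]$ be the solution of $y_iz_i^{m-2}=1-z_i$. In both cases $z_i$ is continuous in $y_i$, and, with $0^0=1$,

$$
y_iz_i^{m-1}\le z_i,\qquad y_iz_i^{m-2}\ge1-z_i . \tag{4}
$$

Put

$$
R=\sum_i\nu_iD_i^\top D_i,\qquad H=\sum_i\nu_iC_i^\top C_i,\qquad G=\sum_i\frac{z_i^{m-1}}{\nu_i}E_iE_i^\top ,
$$

and solve

$$
-\dot P=A^\top P+PA+H-PBR^{-1}B^\top P+\chi(\operatorname{tr}P)PGP,\qquad P(T)=0 . \tag{5}
$$

Along a solution, this has the form $-\dot P=\tilde A^\top P+P\tilde A+H$, so $P\succeq0$. The cutoff then prevents finite escape. Set

$$
K=-R^{-1}B^\top P,\qquad \bar A=A+BK+\chi(\operatorname{tr}P)GP,
$$

and solve $\dot\Sigma=\bar A\Sigma+\Sigma\bar A^\top+\epsilon I$ with $\Sigma(0)=\varsigma Q_0$.

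Compute $g_i$ from (3) with this $K$ and $s_i=\rho z_i$, and let $\bar g_{ik}=\operatorname{avg}_{I_k}g_i$. Consider the map

$$
(\mu,Z)\longmapsto\bigl(\operatorname{proj}(\mu+\bar g),\ P\Sigma P\bigr),
$$

where $\operatorname{proj}$ is Euclidean projection onto the probability simplex. It is a continuous self-map of a closed convex set, with the uniform norm on $Z$. Its range is relatively compact, since $P$ and $\Sigma$ are uniformly bounded and uniformly Lipschitz for the fixed grid. Schauder's theorem gives a fixed point, which we use from now on.

At the fixed point, $\mu$ maximizes $\mu^\top\bar g$ over the simplex. Since $g_i\ge-1$,

$$
\max_{i,k}\bar g_{ik}=\mu^\top\bar g\le\langle\nu g\rangle+\epsilon n_cT . \tag{6}
$$

**Step 2: A Gaussian adjoint process.** Let $dx=\bar Ax\,dt+\sqrt\epsilon\,dW_t$, where $W_t$ is a standard Brownian motion independent of $x(0)\sim\mathcal N(0,\varsigma Q_0)$. Define

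$$
\lambda=Px,\qquad e_i=E_i^\top\lambda,\qquad v_i=\nu_iC_i^Kx .
$$

The covariance of $\lambda$ is $Z$, so $y_i=\|e_i\|^2/\nu_i^2$. From (5) and $C_i^\top D_i=0$,

$$
\begin{gathered}
d\lambda=-\Bigl(A^\top\lambda+\sum_iC_i^\top v_i\Bigr)dt+\sqrt\epsilon\,P\,dW_t,\qquad\lambda(T)=0,\\
B^\top\lambda+\sum_iD_i^\top v_i=0 .
\end{gathered}\tag{7}
$$

Introduce the numbers

$$
V=\langle\|v\|^2/\nu\rangle,\quad \Theta=\langle\nu z\rangle,\quad J=\varsigma\operatorname{tr}(Q_0P(0)),\quad \Delta=\sum_{i\in\mathcal W}\int_0^T\nu_i\,dt .
$$

Integrating $\frac{d}{dt}\operatorname{tr}(P\Sigma)$ and using the first inequality in (4) gives

$$
V=J+\int_0^T\bigl(\chi\operatorname{tr}(GZ)+\epsilon\operatorname{tr}P\bigr)dt\le J+\Theta+\epsilon\int_0^T\operatorname{tr}P\,dt . \tag{8}
$$

Variation of constants in (7) gives

$$
\lambda(\tau)+\sqrt\epsilon\int_\tau^T\Phi_A(t,\tau)^\top P\,dW_t=\sum_i\int_\tau^T\Phi_A(t,\tau)^\top C_i^\top v_i\,dt . \tag{9}
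$$

The two terms on the left are uncorrelated, and $\langle\|v\|\rangle\le\sqrt{\langle\nu\rangle V}$.

Let $c_0,c_1,c_2$ denote constants independent of $\epsilon$, the grid, and $\bar P$. Taking $\tau=0$ in (9) yields

$$
\|\lambda(0)\|^2+\epsilon\int_0^T|P|_F^2\,dt\le c_0V .
$$

Thus $J=\mathbb E\lambda(0)^\top x(0)=O(\sqrt V)$ and $\epsilon\int\operatorname{tr}P=O(\sqrt{\epsilon V})$. Since $\Theta\le2$, inequality (8) bounds $V$ by a constant. Consequently,

$$
\epsilon\int_0^T\operatorname{tr}P\,dt\le c_1\sqrt\epsilon . \tag{10}
$$

Taking traces in (5) and using $|G|=O(1/\epsilon)$, we obtain

$$
\log(1+\operatorname{tr}P(t))\le\int_0^T\bigl(2|A|+\operatorname{tr}H+|G|\operatorname{tr}P\bigr)d\tau\le c_2\epsilon^{-3/2}.
$$

Choose $\bar P=\exp(c_2\epsilon^{-3/2})$. The cutoff is then inactive at the fixed point. Moreover, for fixed $\epsilon$, the gain $K$ is bounded independently of the grid.

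Finally, (4) gives $\|e_i\|\ge\nu_i(1-z_i)$, while (9) gives $\langle\|e\|\rangle\le\Gamma\langle\|v\|\rangle$. Hence $\langle\nu\rangle-\Theta\le\Gamma\sqrt{\langle\nu\rangle V}$, and therefore

$$
\langle\nu\rangle\le2\Theta+\Gamma^2V . \tag{11}
$$

**Step 3: Testing the given controller.** Choose a finite net in $S$, finite nets in the unit spheres, and a time partition. Let $\eta(0)$ maximize $\lambda(0)^\top\eta(0)$ over the first net. On each partition interval, let $\theta_i$ be a net point maximizing $e_i^\top\theta_i$ at the left endpoint.

Apply the given controller. Only finitely many trajectories occur, and causality makes $\eta$ adapted. Itô's product rule and (7) give

$$
\mathbb E\,\lambda(0)^\top\eta(0)=\mathbb E\langle v^\top q-e^\top p\rangle .
$$

As the nets and the partition are refined, $\mathbb E\langle|e|-e^\top\theta\rangle\to0$. Since $|q_i|\le1$ and $\varphi(|q_i|)\le1$, we obtain

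$$
\mathbb E\max_{x\in S}\lambda(0)^\top x+\sum_{i\in\mathcal W}\int_0^T\mathbb E|e_i|\,dt\le\langle\Xi\rangle, \tag{12}
$$

where

$$
\Xi_i=\mathbb E\max_{0\le r\le1}\bigl(|v_i|r-|e_i|\varphi(r)\bigr).
$$

For $i\in\mathcal W$ we have $v_i=0$ and $\Xi_i=0$.

We claim that

$$
\langle\Xi\rangle\le\Lambda(V+\Theta). \tag{13}
$$

Drop the channel index. Where $z\ge3/4$, we have $\Xi\le\|v\|\le\|v\|^2/\nu+\nu z$. Where $z<3/4$, inequality (4) gives $z^{m/2-1}\|e\|\ge\nu/2$. In case (a), Lemma 5 then gives $\Xi\le2\|v\|^2/\nu$, which proves (13).

In the other two cases, where $z<3/4$, Lemma 5 gives for any $r_0\in(0,1]$

$$
\Xi=\int_0^1\mathbb E\bigl(|v|-mr^{m-1}|e|\bigr)_+dr\le r_0\|v\|+\frac{\|v\|^2}{m\|e\|}\int_{r_0}^1r^{1-m}dr .
$$

In case (b), take $r_0=\sqrt z$. The first term is at most $\|v\|^2/\nu+\nu z$, and the second is at most $\|v\|^2/((m-2)\nu)$.

In case (c), take $r_0=1/(1+\Gamma)$. The second term is at most $\log(1+\Gamma)\|v\|^2/\nu$. By (11), the first terms have total at most $r_0\sqrt{2\Theta V+\Gamma^2V^2}\le V+\Theta$. This proves (13) in all cases.

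We now bound the left side of (12) from below. By John's inclusion and Lemma 5, its first term is at least

$$
\frac{\|Q_0^{1/2}\lambda(0)\|}{2\sqrt n}=\frac{\sqrt\varsigma}{2\sqrt n}\,\bigl|Q_0^{1/2}P(0)Q_0^{1/2}\bigr|_F\ge\frac{J}{2n\sqrt\varsigma}=2\Lambda J .
$$

Its second term is at least $(\Delta-\Theta)/2$. Combining these bounds with (8), (10), (13), and $\Lambda\ge2$ yields

$$
J+\frac{\Delta}{2\Lambda}\le\frac94\Theta+c_1\sqrt\epsilon,\qquad V\le4\Theta+2c_1\sqrt\epsilon .
$$

By (11), all sufficiently small $\epsilon$ give $\Theta\ge\Theta_0:=1/(4+8\Gamma^2)$, uniformly in the grid. Reducing $\epsilon$ further gives

$$
J\le3\Theta,\qquad\Delta\le6\Lambda\Theta . \tag{14}
$$

**Step 4: The priced sum is negative.** In (1), put $\xi=K\eta$ and $p_i=(z_i^{m-1}/\nu_i)^{1/2}\hat p_i$, with arbitrary $\hat p\in L_2$. Completing the square in (5) gives

$$
\frac{d}{dt}\eta^\top P\eta+\sum_i\nu_i|q_i|^2\le|\hat p|^2 .
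$$

From zero initial state, the map $\hat p\mapsto(\sqrt{\nu_i}q_i)_i$ is therefore a contraction. Its kernel has the form required by Lemma 4. With $\hat p=0$, the same inequality and (14) give

$$
\bigl\langle\nu\,|C^K\Phi(\cdot,0)Q_0^{1/2}|_F^2\bigr\rangle\le J/\varsigma\le49n^2\Lambda^2\Theta .
$$

The amplitude $s_j^{m/2}$ of $p_j$ is produced by the amplitude $f_j=\rho^{m/2}\sqrt{\nu_jz_j}$ of $\hat p_j$, and $\langle f^2\rangle=\rho^m\Theta$. A matrix of block norms has norm at most the Frobenius norm of the full matrix. Lemma 4 thus gives

$$
\langle\nu r^2\rangle^{1/2}\le\bigl(7n\Lambda\kappa+2n\rho^{m/2}\bigr)\sqrt\Theta\le\Bigl(\frac7{48}+\frac12\Bigr)\sqrt{\rho\Theta},
$$

where we used $n\rho^{m/2}=\sqrt\rho/4$. Also $\kappa^{2/m}\Delta\le\rho\Theta/2$ by (14). Hence

$$
\langle\nu g\rangle\le\Bigl(\frac12+\Bigl(\frac{31}{48}\Bigr)^2-1\Bigr)\rho\Theta\le-\frac{\rho\Theta_0}{13}.
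$$

Fix $\epsilon$ small enough that also $\epsilon n_cT\le\rho\Theta_0/26$. By (6), on every grid,

$$
\bar g_{ik}\le-\rho\Theta_0/26\qquad\text{for all }i,k. \tag{15}
$$

**Step 5: From cell averages to all times.** Let $\bar K$ and $\bar s$ be the cellwise averages of $K$ and $s$. Let $\bar\Phi$ and $\bar r$ be the corresponding quantities in (3). The error terms below tend to zero uniformly with the mesh size.

Since $K$ is uniformly bounded, $\int_\tau^tB(K-\bar K)=o(1)$. Integration by parts in the variation-of-constants formula then gives $\bar\Phi-\Phi=o(1)$.

Let $t_k$ be the left endpoint of $I_k$. Denote by $\mathcal N_k(L)$ the expression for $r_i(t_k)$ in (3), with $C_i^K(t_k)$ replaced by a matrix $L$. This is a seminorm in $L$. Jensen's inequality gives $\bar s_j^{m/2}\le\operatorname{avg}s_j^{m/2}$ on each cell. Hence, for $t\in I_k$,

$$
\begin{aligned}
r_i(t)&=\mathcal N_k\bigl(C_i(t_k)+D_i(t_k)K(t)\bigr)+o(1),\\
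\bar r_i(t)&\le\mathcal N_k\bigl(C_i(t_k)+D_i(t_k)\bar K(t_k)\bigr)+o(1).
\end{aligned}
$$

Convexity of $\mathcal N_k^2$ gives $\bar r_i(t)^2\le\operatorname{avg}_{I_k}r_i^2+o(1)$. By (15), the pair $(\bar K,\bar s)$ is a certificate when the grid is fine enough. ∎

## IV. A Solution Method with Continuous-Time Constraint Satisfaction

The gain in Theorem 6 comes from a fixed point. If feedback with memory is allowed, the same scale can be reached by convex optimization.

In this section, assume that $\sum_iC_i^\top C_i$ is also uniformly positive definite, so the constraints bound the state. Take a grid containing the jumps of the data, with steps $h_k$, and hold the input constant on each cell. A subscript $k$ denotes the value at node $t_k$.

Bounds and moduli of continuity of the data give a number $\varepsilon$, tending to zero with the mesh size, with the following property. If all $|q_i(t_k)|\le1$ and the $p_i$ obey (2) with $\kappa\le1$, then $|q_i(t)-q_i(t_k)|\le\varepsilon$ on the cell, and

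$$
\eta_{k+1}=(I+h_kA_k)\eta_k+h_kB_k\xi_k+h_k\sum_{j=0}^{n_c}E_{jk}\bar p_{jk}. \tag{16}
$$

Here $\bar p_{jk}$ is the cell average of $p_j$ for $j\ge1$. The extra channel has $E_{0k}=I$ and $|\bar p_{0k}|\le\varepsilon$.

Introduce response matrices $X_k^a,U_k^a$ for the entry ($a=\circ$), and for each channel $j$ and cell $l<k$ ($a=jl$). Write $Y_{ik}^a=C_{ik}X_k^a+D_{ik}U_k^a$. Maximize $\kappa\in[0,1]$ over these matrices and scalars $\sigma_{jk}$, subject to

$$
\begin{gathered}
X_{k+1}^a=(I+h_kA_k)X_k^a+h_kB_kU_k^a,\qquad X_0^\circ=\kappa I,\qquad X_{l+1}^{jl}=h_l\sigma_{jl}E_{jl},\\
\sigma_{0k}=\varepsilon,\qquad \sigma_{ik}=\kappa\quad(i\in\mathcal W),\\
\Bigl(\varepsilon+\max_{x\in S}|Y_{ik}^\circ x|+\sum_{j=0}^{n_c}\sum_{l<k}|Y_{ik}^{jl}|\Bigr)^m\le\sigma_{ik}\le1\quad(i\ge1,\ i\notin\mathcal W).
\end{gathered}\tag{17}
$$

This program is convex. It is a semidefinite program when $m=2$ and $S$ is an ellipsoid.

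**Corollary 7.** Every feasible point of (17) with $\kappa>0$ gives a sampled controller with an exact funnel of scale $\kappa$. Under the hypotheses of Theorem 6, the value $\kappa_*$ is feasible on all sufficiently fine grids.

*Proof.* Write $\eta(0)=\kappa x$ with $x\in S$. Suppose inductively that $\eta_k=X_k^\circ x+\sum X_k^{jl}\omega_{jl}$, with known $\omega_{jl}\in\mathbb B$. Apply $\xi_k=U_k^\circ x+\sum U_k^{jl}\omega_{jl}$.

For $i\notin\mathcal W$, the last line of (17) gives $|q_i(t)|^m\le\sigma_{ik}\le1$ throughout the cell. Thus $|\bar p_{jk}|\le\sigma_{jk}$ for all $j$. After measuring $\eta_{k+1}$, the controller chooses any $\omega_{jk}\in\mathbb B$ for which (16) holds with $\sigma_{jk}\omega_{jk}$ in place of $\bar p_{jk}$. This continues the induction.

For the second claim, take the certificate of Theorem 6. Set $U_k^a=K(t_k)X_k^a$, and $\sigma_{ik}=s_i(t_k)^{m/2}$ for $i\notin\mathcal W$. Euler products and Riemann sums converge uniformly, so the bracket in (17) is at most $r_i(t_k)+o(1)$. The strict margin of the certificate gives feasibility. ∎

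## V. Examples Showing the Limits of the Guarantee

### A. The dependence on the dimension is sharp

**Theorem 8.** For each $m\ge2$ there is a constant $\gamma$ with the following property. For all large $N$, there is a system satisfying Assumption 1, with $n=4N$, in which a nonlinear controller has both a δQC funnel and an exact funnel of scale one. No gain has an exact funnel of scale $\gamma N^{-m/(m-1)}$ in this system.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take $T=1$ and $S=\{0\}$. A triadic interval of length $3^{-j}$ has *level* $j$. Let $\zeta=\exp(2\pi\mathrm i/3)$. Let $\omega_j(t)$ equal $1,\zeta,\zeta^2$ on the successive thirds of each interval of level $j$.

For $0\le j<N$, and with $\{\cdot\}$ denoting the fractional part, define

$$
\begin{aligned}
\dot x_j&=3^j\Bigl[(\log2)x_j+2^{\{3^jt\}}\,\overline{\omega_j}\,\bigl(\xi-(-1)^jd\bigr)\Bigr],\\
\dot y_j&=3^j(\xi-y_j),\qquad d=\frac1{200}\Bigl(w+\frac1N\sum_jp_j\Bigr).
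\end{aligned}
$$

The states $x_j,y_j$ and the input $\xi$ are complex. The uncertainties are real, with $|w|\le\kappa$ and $|p_j|\le|y_j|^m$. The constraints are $|\xi|\le1$, $|y_j|\le1$, and $|x_j|\le3$.

For an interval $I$ of level $j$, let $x_I$ be the value of $x_j$ at its left endpoint. Let $I^+$ be the next interval of that level, and put $\hat f_I=\operatorname{avg}_I(f\overline{\omega_j})$. Then

$$
x_{I^+}=2\bigl(x_I+\hat\xi_I-(-1)^j\hat d_I\bigr). \tag{18}
$$

**A nonlinear controller.** Assign a unit complex number $u_I$ to each interval, starting with $u_{[0,1)}=1$. On an interval $I$ of level $j<N$, put

$$
h_I=-x_I\omega_j+u_I^2\,\overline{x_I\omega_j}.
$$

On each third $I'$ of $I$, set $u_{I'}=(u_I+h_I)/|u_I+h_I|$. Apply $\xi=u_I$ on the intervals of level $N$. This rule is causal, and it gives $|\xi|=1$ and $|y_j|\le1$. At scale one, both descriptions of the uncertainty therefore give $|d|\le1/100$.

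Let $b_I=u_{I'}-u_I-h_I$ on each third $I'$ of $I$, and extend $h_I$ and $b_I$ by zero. Since $\operatorname{Re}(\overline{u_I}h_I)=0$, we have $|b_I|\le|h_I|^2/2\le2|x_I|^2$. Also $\xi=1+\sum_I(h_I+b_I)$.

For a triadic interval $J$, put $b^J=\sum_{I\subseteq J}b_I$. Both $\omega_j$ and $\omega_j^2$ have mean zero on intervals of level $j$. Hence

$$
\hat\xi_I=-x_I+\widehat{(b^J)}_I\qquad(I\subseteq J).
$$

Define $\mathcal C=\max_J|J|^{-1}\sum_{I\subseteq J}|I||x_I|^2$. Expanding the square over nested pairs of intervals gives

$$
\int_J|b^J|^2\le8\sum_{I\subseteq J}|x_I|^2\sum_{I'\subseteq I}|I'||x_{I'}|^2\le8\mathcal C^2|J| .
$$

The restrictions of the $\omega_j$ to intervals of level $j$ are mutually orthogonal. The predecessor of an interval inside $J$ lies in $J$ or in the predecessor of $J$. Bessel's inequality and (18) now give

$$
\mathcal C\le16(8\mathcal C^2+10^{-4}).
$$

This excludes the value $\mathcal C=1/256$. Replace the realized signal $d$ by $\vartheta d$, with $0\le\vartheta\le1$. Then $\mathcal C$ is continuous in $\vartheta$ and vanishes at $\vartheta=0$. Thus $\mathcal C<1/256$ and $|x_I|\le1/16$. Within each interval, $|x_j|\le2(1/16+1+1/100)<3$, so all constraints hold.

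**Every gain amplifies some input.** Suppose that a gain has an exact funnel of scale $\kappa=\gamma N^{-m/(m-1)}$, with $\gamma\ge10^5$. Write $\xi=\mathcal Ld$ for the resulting causal real-linear map. We prove the following claim for large $N$.

> Let $J_0$ have level $j_0$, and let $D\ge\sqrt N$ be an integer with $j_0+2D\le N$. There are a signal $|d|\le1$ supported in $J_0$ and an interval $J\subset J_0$ of level $j_0+2D$ such that $|\operatorname{avg}_J\mathcal Ld|\ge D/42$.

Call the subintervals of $J_0$ of level $j_0+2D$ cells. Fix a cell $c$ in the first third of $J_0$, with left endpoint $t_c$, and take $d=\mathbf 1_c$. The signal $\kappa d/200$ is admissible, so $|x_j|\le600/\kappa\le600N^2$.

For $t\ge t_c$ and $j_0+D\le j<j_0+2D$, put

$$
k_j(t)=\lfloor3^jt\rfloor-\lfloor3^jt_c\rfloor,\qquad \psi_j=2^{-k_j}\omega_j(t_c)\overline{\omega_j}=2^{-k_j}\zeta^{-k_{j+1}} .
$$

Iterating (18) to the end of $J_0$ takes at least $3^{D-1}$ steps. Since $\xi=0$ before $t_c$, it gives

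$$
\Bigl|\int_{J_0\cap[t_c,1]}(-1)^j\psi_j\xi\,dt-|c|\Bigr|\le600N^2\,3^D\,2^{-3^{D-1}}|c|\le|c|/2 .
$$

The sequence $k_j(t)$ is nondecreasing in $j$, and it increases strictly once it reaches two. In $\Psi=\sum_j(-1)^j\psi_j$, the terms with $k_j=0$ form an alternating constant sequence, apart from the last one. The same holds for the terms with $k_j=1$. Hence $|\Psi|\le2+1+1/2$.

Since $\Psi$ is constant on cells, summing over $j$ gives

$$
\sum_{c'}|\operatorname{avg}_{c'}\mathcal L\mathbf 1_c|\ge D/7 .
$$

Sum this over the cells $c$ in the first third. Some cell $c'$ then satisfies $\sum_c|\operatorname{avg}_{c'}\mathcal L\mathbf 1_c|\ge D/21$. Choose $d=\sum_c\pm\mathbf 1_c$ to align the real parts or the imaginary parts, whichever have the larger absolute sum. This proves the claim.

**The nonlinearity repeats the amplification.** Let $\tilde y_j$ solve the equation for $y_j$ with $\mathcal Ld$ replaced by its projection onto the unit disc. Call $d$ *affordable* if

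$$
|d(t)|\le\frac1{400}\Bigl(\kappa+\frac1N\sum_j|\tilde y_j(t)|^m\Bigr)\qquad\text{for all }t .
$$

An affordable signal satisfies $|\mathcal Ld|\le1$ almost everywhere. Indeed, if this bound holds up to $t^*$, then $y=\tilde y$ up to $t^*$. By continuity, $d$ is admissible slightly longer. Cutting $d$ off at that later time and using the funnel extends the bound.

Apply the claim to $[0,1)$ with $D=\lfloor N/4\rfloor$, and multiply the signal by $\kappa/400$. We obtain an affordable $d$ and an interval $J$ of level at most $N/2$ with

$$
|\operatorname{avg}_J\mathcal Ld|\ge a_1:=10^{-5}\gamma N^{-1/(m-1)}\ge1/N .
$$

Suppose that we have reached a bound $a\in[a_1,1]$ on an interval $J$ of level $j$. We show how to double it. Put

$$
D=\Bigl\lceil\bigl(33600\cdot2^mNa^{1-m}\bigr)^{1/2}\Bigr\rceil,\qquad\mathcal I=\{j+D,\dots,j+2D-1\}.
$$

For $i\in\mathcal I$, the equation for $y_i$ gives $|\operatorname{avg}_J(y_i-\xi)|\le2\cdot3^{-D}$. Some $t\in J$ therefore satisfies

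$$
\frac1D\sum_{i\in\mathcal I}|y_i(t)|\ge a-2\cdot3^{-D}.
$$

Let $J_0$ be the interval of level $j+3D$ containing $t$. For any signal, each $\tilde y_i$ with $i\in\mathcal I$ varies by at most $2\cdot3^{-D}$ on $J_0$. For large $N$ we have $6\cdot3^{-D}\le a/2$. Thus every signal that agrees with $d$ before $J_0$ satisfies

$$
\sum_{i\in\mathcal I}|\tilde y_i|^m\ge D(a/2)^m\qquad\text{on }J_0 .
$$

Add to $d$ the signal given by the claim for $J_0$, multiplied by $\pm D(a/2)^m/(400N)$. The sum is affordable, because successive additions have nested supports and use disjoint sets $\mathcal I$. For one of the two signs, an interval of level $j+5D$ has mean response of modulus at least

$$
\frac{D^2(a/2)^m}{16800N}\ge2a .
$$

Repeat until $a>1$. Summing a geometric series, the number of additional levels is at most

$$
C_m\sqrt{Na_1^{1-m}}=C_m(10^{-5}\gamma)^{(1-m)/2}N,
$$

where $C_m$ depends only on $m$. For large $\gamma$ this is at most $N/2$, so enough levels are available. This contradicts $|\mathcal Ld|\le1$. ∎

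### B. The threshold $m=2$ is sharp

**Theorem 9.** Let $1\le m\le2$ and $0<\kappa\le1$. There is a disturbance-free system satisfying Assumption 1, with $n=2$, in which a nonlinear feedback has an exact funnel of scale one and no gain has an exact funnel of scale $\kappa$. If $m<2$, the feedback also has a δQC funnel of scale one.

*Proof.* First let $m>1$. Let $b(t)=(\cos\Omega t,\sin\Omega t)$, and let $b^\perp$ be its rotation by a right angle. Consider

$$
\dot\eta=\bar u\,b\,\xi+\beta\bar u^m\,b^\perp p,\qquad|p|\le|\xi|^m,\qquad S=\mathbb B .
$$

The constraints are $|\xi|\le1$, together with $|\eta|\le1$ on $[0,1)$ and $|\eta|\le\kappa/2$ on $[1,2]$. Write $u=\bar u\xi$. We choose $\beta$, then $\bar u$, then $\Omega$.

**Failure of every gain.** Suppose that $u=K(t)\eta$ has an exact funnel of scale $\kappa$. For a unit vector $c$, let $h_t(c)$ be the support function of the closure of the states reached at time $t$. Let $x(c)$ be a support point, and put $u(c)=K(t)x(c)$.

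The function $h$ is Lipschitz in $t$ and 1-Lipschitz in $c$. Following the trajectory from $x(c)$ with the worst sign of $p$ gives, almost everywhere,

$$
\partial_th_t(c)\ge-|u(c)|+\beta|c^\top b^\perp|\,|u(c)|^m . \tag{19}
$$

Put $\delta(c)=(h_t(c)-\kappa/2)_+$. Fix $c$ with $\delta=\delta(c)>0$ and $u(c)\ne0$. We show that on an arc of length $\delta/4$ starting at $c$,

$$
\delta(c')\ge\delta/2,\qquad|u(c')|\ge(\kappa/2)|u(c)| . \tag{20}
$$

The first bound follows from Lipschitz continuity. For the second, choose $\hat k=\pm K^\top/|K|$ with $\hat k^\top x(c)>0$. If $c'$ is a positive multiple of $c+\tau\hat k$ with $\tau>0$, comparing the two support points gives $\hat k^\top x(c')\ge\hat k^\top x(c)$. This proves (20) when the angle between $c$ and $\hat k$ exceeds $\delta/4$. Otherwise, every $c'$ within angle $\delta/4$ of $c$ satisfies

$$
\hat k^\top x(c')\ge h_t(c')-\delta/2\ge\kappa/2 .
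$$

Since $\hat k^\top x(c)\le1$, (20) follows again.

Let $\ell=2/(m-1)$, so that $\ell m=\ell+2$. Define

$$
F(t)=\frac1{\ell+1}\int\delta(c)^{\ell+1}dc,\qquad L=\sup_c\delta(c)^\ell|u(c)| ,
$$

where the integral is over the unit circle. The integral of $|c'^\top b^\perp|$ over any arc of length $\delta/4$ is at least a constant times $\delta^2$. Hence (19) and (20) give

$$
\dot F\ge-2\pi L+c_3\beta L^m\ge-2\pi\Bigl(\frac{2\pi}{c_3\beta}\Bigr)^{1/(m-1)},
$$

where $c_3>0$ depends only on $\kappa$ and $m$. The value $F(0)>0$ also depends only on these, and the constraints force $F(1)=0$. For large $\beta$ this is a contradiction, whatever $\bar u$ and $\Omega$ are.

**A nonlinear feedback.** Let $\alpha\in(-\pi,\pi]$ be the angle from $b$ to $\eta$, and apply $u=-|\eta|\psi(\alpha)$. For $m<2$, let $\psi$ be the tent function centered at zero with height $\bar u$ and half-width $1/(4\beta\bar u^{m-1})$. For $m=2$, let

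$$
\psi(\alpha)=\min\Bigl\{\bar u,\ \frac{(1/|\alpha|-1)_+}{4\beta}\Bigr\}.
$$

In both cases the feedback is Lipschitz, and $\int\psi\to\infty$ as $\bar u\to\infty$. For large $\bar u$, the support of $\psi$ lies in $[-1,1]$, where $\cos\alpha>1/2$.

In the unit disc, the radial component of the uncertainty is at most $|\eta|\psi/4$. For $m<2$ this holds even under $|p|\le|\xi|$, which is the δQC description with $s=1$. Thus

$$
\frac{d}{dt}\log|\eta|\le-\psi(\alpha)/4,\qquad|\dot\alpha+\Omega|\le\bar u+\beta\bar u^m .
$$

As $\Omega\to\infty$, the integral $\int_0^1\psi(\alpha(t))\,dt$ tends to $(2\pi)^{-1}\int\psi$, uniformly over nonzero trajectories. Choose $\bar u$ so that $\int\psi>8\pi\log(2/\kappa)$, and then choose $\Omega$ large. All constraints hold.

For $m=1$, use the system constructed for $m=3/2$. An exact funnel for $m=1$ is a δQC funnel with $s_i=1$ for $m=3/2$, and conversely. Both conclusions therefore carry over. ∎

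### C. Ellipsoids have no horizon-independent guarantee

The certificate (3) does not restrict the shape of the funnel. The next example shows that this matters. A related effect for additive disturbances appears in [18].

Consider the uncontrolled system

$$
\dot\eta_1=0,\qquad\dot\eta_2=-\eta_2+p,\qquad|p|\le\eta_1^2,
$$

with constraints $|\eta_1|,|\eta_2|\le1$ and $S=[-1,1]\times\{0\}$. The constraint square is invariant even under $|p|\le|\eta_1|$. The system therefore has a δQC funnel of scale one on every horizon.

**Proposition 10.** Let $Q(t)\succ0$ be absolutely continuous. Suppose that the ellipsoids $\{\eta:\eta^\top Q(t)^{-1}\eta\le1\}$ are invariant and feasible for this system on $[0,T]$, and contain $\kappa S$ initially. Then $\kappa^6\le144/T$.

*Proof.* At all times, $\kappa^2\le Q_{11}\le1$ and $Q_{22}\le1$. Take $c=(1,\pm\epsilon)$ with $\epsilon=\kappa^3/12$, and put $h=\sqrt{c^\top Qc}$. Invariance at the support point $Qc/h$ requires

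$$
\tfrac12c^\top\dot Qc\ge\mp\epsilon Q_{12}-\epsilon^2Q_{22}+\epsilon(Qc)_1^2/h .
$$

Here $(Qc)_1\ge Q_{11}/2$ and $h\le\frac32\sqrt{Q_{11}}$, so the last term is at least $\epsilon\kappa^3/6$. Adding the two inequalities gives

$$
\dot Q_{11}+\epsilon^2\dot Q_{22}\ge\epsilon\kappa^3/3-2\epsilon^2=\kappa^6/72 .
$$

Integrate, and use $0\le Q_{11}+\epsilon^2Q_{22}\le2$. ∎

## VI. Conclusion

For the symmetrically constrained systems of Section II, under the δQC description of L-smooth remainders, a memoryless LTV gain loses a factor of order at most $n^2$ against every causal controller. This order is attained, and no bound in terms of $n$ holds for remainders of lower order. Of the two restrictions made in [1], the linear gain thus has a bounded cost, while the cost of the ellipsoidal shape can grow with the horizon.

The sharpness result concerns a common scale for the entry set and the disturbance. The best order for the entry set alone is not determined here. We also give no efficient algorithm for the memoryless gain, and no bound on the grid size needed in Corollary 7.
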